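# Zeros of sums of monotone operators from time averages of forced nonexpansive semigroups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a plain and an extragradient splitting iteration for the inclusion $0\in A_1x+\dots+A_Nx$ in a real Hilbert space. The operators are maximal monotone and need not have a common zero. No resolvent is used. Each $A_i$ enters only through two time averages of the solution of $u'+A_iu\ni c_i$ with constant forcing $c_i$. The averages are taken with respect to fixed probability measures $\mu$ and $\nu$ on $(0,\infty)$, with finite second and first moment respectively.

We prove that the extragradient iteration converges weakly for all solvable problems, with step sizes independent of the problem, if and only if $\nu$ is the integrated tail distribution of $\mu$. The plain iteration does so if and only if, in addition, $\mu$ satisfies Cramér's condition. The Cesàro means of orders one and two over any fixed window give a nonexpansive iteration, whose anchored form converges strongly with residual $O(1/n)$. For subdifferentials, a single Cesàro mean or end point suffices. The same argument shows that SCAFFOLD, with exact gradients, full participation and a suitable fixed number of local steps, needs $O(\sqrt{L/\alpha}\,\log(1/\varepsilon))$ communication rounds for $L$-smooth, $\alpha$-strongly convex functions.

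**MSC:** 47H05; 47H20; 47J25; 65K15

**Keywords:** nonexpansive semigroup; Cesàro mean; variational inclusion; operator splitting; Cramér's condition

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $A:H\to2^H$ is a maximal monotone operator, with graph $G(A)$ and resolvents $J_{A,\lambda}=(I+\lambda A)^{-1}$. The closure $C$ of the domain of $A$ is convex, and $P_C$ denotes the metric projection onto it. The equation $u'+Au\ni0$ defines a nonexpansive semigroup $\{T(s):s\ge0\}$ on $C$, whose common fixed points are the zeros of $A$. Every strongly continuous nonexpansive semigroup on a nonempty closed convex set arises in this way [2].

Let $V$ be a closed subspace of $H$, and let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $V$ and $V^\perp$. Put $Z=V\times V^\perp$. We consider the problem of finding $(x,c)\in Z$ such that
$$c\in Ax. \tag{1.1}$$
Its solution set is denoted by $\Omega$.

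For $V=H$, problem (1.1) asks for a common fixed point of the semigroup.

Now let $H=H_0^N$, let $A=A_1\times\dots\times A_N$ with each $A_i$ maximal monotone on $H_0$, and let $V$ be the diagonal. Then $V^\perp=\{c:\sum_ic_i=0\}$, and (1.1) becomes
$$0\in A_1x+\dots+A_Nx. \tag{1.2}$$
Variational inclusions and generalized mixed equilibrium problems are instances of (1.2); see Remark 3.2.

Following Shimizu and Takahashi [3] and Shehu [4], Jeong [1] studied an iteration that combines the Cesàro means $\frac1t\int_0^tT(s)x\,ds$ with resolvent steps for such problems. These works assume that all the constituent problems have a common solution. For (1.2), this would mean that all the terms vanish separately at one point.

Without that assumption, means of the individual semigroups lead to the wrong point. For example, take $A_1x=x-1$ and $A_2x=1$ on $\mathbb R$. The solution of (1.2) is $0$, but the average of the two Cesàro means started at $0$ is
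$$\frac1{2t}\int_0^t(1-e^{-s}-s)\,ds<0\qquad\text{for every }t>0.$$

When resolvents are available, the difficulty is overcome by the Douglas–Rachford method [5] and its relatives; see [6, 7] for classification results. The form closest to this paper is due to Spingarn.

**Theorem 1.1** ([8]) *Let $\Omega\ne\emptyset$, $\lambda>0$ and $(x_0,c_0)\in Z$. The sequence $(x_n,c_n)$ given by*
$$y_n=J_{A,\lambda}(x_n+\lambda c_n),\qquad x_{n+1}=\Pi y_n,\qquad c_{n+1}=c_n-\lambda^{-1}\Pi^\perp y_n$$
*converges weakly to a point of $\Omega$.*

We ask which time averages of a semigroup can take the place of the resolvent. The question arises whenever the parts of a system are available as evolutions in time.

One known idea is to add a constant forcing to each evolution and to update the forcings from the end points of the orbits. It appears in the rebalanced splitting of Speth, Green, MacNamara and Strang [9], whose stability analysis concerns linear problems. It also appears in the SCAFFOLD method [10] for smooth functions. ProxSkip [11] stops the local iterations at a geometrically distributed random time; see also [12], and [13] for variational inequalities under cocoercivity and quasi-strong monotonicity assumptions. We use the same forcing idea for arbitrary maximal monotone operators.

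For $c\in H$, let $\{T_c(s)\}$ be the semigroup on $C$ defined by $u'+Au\ni c$. The *forced orbit* of $(x,c)\in H\times H$ is
$$u(0)=x,\qquad u(s)=T_c(s)P_Cx\quad(s>0). \tag{1.3}$$
For problem (1.2), its $N$ components evolve independently. Fix Borel probability measures $\mu,\nu$ on $(0,\infty)$. We always assume that
$$\int s^2\,d\mu(s)<\infty,\qquad \int s\,d\nu(s)<\infty, \tag{1.4}$$
and we write $m$ and $m'$ for the means of $\mu$ and $\nu$. To $(x,c)$ we associate
$$a=\int(u-x)\,d\mu,\qquad b=\int(u-x)\,d\nu,\qquad E=\int\|u-x\|^2\,d\mu. \tag{1.5}$$
Given step sizes $\rho,\sigma>0$, define $R:Z\to Z$ by
$$R(x,c)=(-\rho\,\Pi a,\ \sigma\,\Pi^\perp b). \tag{1.6}$$
The *plain iteration* is $z_{n+1}=z_n-Rz_n$. If $u_n$ is the forced orbit of $z_n=(x_n,c_n)$, it reads
$$x_{n+1}=(1-\rho)x_n+\rho\,\Pi\int u_n\,d\mu,\qquad c_{n+1}=c_n-\sigma\,\Pi^\perp\int u_n\,d\nu. \tag{1.7}$$
The *extragradient iteration* is
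$$z_{n+1}=z_n-R(z_n-Rz_n). \tag{1.8}$$
We call either iteration *universal* if there are $\rho,\sigma>0$, depending only on $\mu$ and $\nu$, such that it converges weakly for all $H,A,V$ with $\Omega\neq\emptyset$ and all $z_0\in Z$.

The *integrated tail distribution* of $\mu$, familiar from renewal theory, is the probability measure
$$d\mu^*(s)=\frac1m\,\mu((s,\infty))\,ds.$$
Consider the following conditions:

- (H1) $\nu=\mu^*$;
- (H2) $\limsup_{|\omega|\to\infty}\left|\int e^{i\omega s}\,d\mu(s)\right|<1$ (Cramér's condition).

Our main theorem says that, under (1.4), iteration (1.8) is universal exactly when (H1) holds, and (1.7) is universal exactly when (H1) and (H2) hold. In both cases the limit yields a solution of (1.1). Thus the Cesàro mean of [1] does solve (1.2), over any fixed window, when it is applied to forced orbits and paired with the correct second average. We then prove strong convergence with a rate for a class of pairs that includes Cesàro means, and we show that (H1) can be relaxed for subdifferentials.

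## 2 Preliminaries

We equip $Z$ with the inner product
$$\langle(x,c),(x',c')\rangle_*=\frac1\rho\langle x,x'\rangle+\frac m\sigma\langle c,c'\rangle .$$
For $z=(x,c)$ and $z'=(x',c')$ in $Z$, this gives
$$\langle Rz,z'\rangle_*=-\langle a,x'\rangle+m\langle b,c'\rangle,\qquad \|Rz\|_*^2=\rho\|\Pi a\|^2+m\sigma\|\Pi^\perp b\|^2. \tag{2.1}$$
By Fubini's theorem, every $\mu^*$-integrable function $f$ satisfies
$$\int\!\!\int_0^sf(r)\,dr\,d\mu(s)=m\int f\,d\mu^*. \tag{2.2}$$
When two pairs $(x,c)$ and $(x',c')$ are compared, $\Delta$ denotes the difference of the corresponding quantities.

**Lemma 2.1** ([2, Chapter III]) *Forced orbits are continuous on $(0,\infty)$ and grow at most linearly. If $c\in Ax$, then $u\equiv x$. Any two forced orbits satisfy*
$$\|\Delta u(s)\|^2\le\|\Delta x\|^2+2\int_0^s\langle\Delta c,\Delta u(r)\rangle\,dr, \tag{2.3}$$
$$\|\Delta u(s)\|\le\|\Delta x\|+s\|\Delta c\|. \tag{2.4}$$
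*Suppose that $A=\partial\varphi$, with $\varphi$ proper, convex and lower semicontinuous, and put $F=\varphi-\langle c,\cdot\rangle$. Then $F(u(s))$ is finite and nonincreasing for $s>0$, and for $y$ in the domain of $A$,*
$$\|u(s)-y\|^2+2\int_0^s\big(F(u(r))-F(y)\big)\,dr\le\|x-y\|^2. \tag{2.5}$$

In [2] the initial points lie in $C$. The statements extend to (1.3) because $P_C$ is nonexpansive. In particular, the integrals in (1.5) exist.

**Lemma 2.2** ([14, 15]; see [16, Theorem 26.17]) *Let $R$ be a monotone mapping of a Hilbert space into itself, with Lipschitz constant less than $1$. If $R$ has a zero, then (1.8) converges weakly to a zero of $R$.*

**Lemma 2.3** ([17, 18]) *Let $\Phi$ be a nonexpansive mapping of a Hilbert space into itself that has a fixed point, and let $z^*$ be the fixed point nearest to $z_0$. The sequence $z_{n+1}=\frac1{n+2}z_0+\frac{n+1}{n+2}\Phi z_n$ converges strongly to $z^*$, and $\|z_n-\Phi z_n\|\le2\|z_0-z^*\|/(n+1)$.*

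The next lemma is a Fejér argument of the type used in projective splitting [19].

**Lemma 2.4** *Let $\Omega\ne\emptyset$. Suppose that*
$$E+2\langle a,x-y\rangle\le2m\langle c-w,\ x+b-y\rangle \tag{2.6}$$
*for all $(x,c)\in Z$ and $(y,w)\in G(A)$. Suppose also that there are constants $K$ and $q<1$ with $\|b\|^2\le K^2E$ and $\|Rz\|_*^2\le qE$ for all $z\in Z$. Then (1.7) converges weakly to a point of $\Omega$.*

*Proof* If $z^*=(y,w)\in\Omega$, then $\langle c-w,x-y\rangle=0$. By (2.1), inequality (2.6) becomes $E\le2\langle Rz,z-z^*\rangle_*$. Hence
$$\|z_{n+1}-z^*\|_*^2\le\|z_n-z^*\|_*^2-(1-q)E_n.$$
So $\{z_n\}$ is bounded and $E_n\to0$. It follows that $b_n\to0$, and also $a_n\to0$, because $\|a_n\|^2\le E_n$.

Now let $(y,w)\in G(A)$ be arbitrary. By (2.6), $\liminf_n\langle c_n-w,x_n-y\rangle\ge0$. On $Z$ we have $\langle c,x\rangle=0$, so the function $(x,c)\mapsto\langle c-w,x-y\rangle$ is affine and weakly continuous there. Every weak cluster point $(x,c)$ therefore satisfies $\langle c-w,x-y\rangle\ge0$, and it belongs to $\Omega$ by the maximality of $A$. Opial's lemma [16, Lemma 2.47] gives the conclusion. □

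The last lemma controls a whole orbit by its values at $\mu$-typical times, even if $\mu$ is singular. The use of a zero-free half-plane under Cramér's condition comes from renewal theory [20].

**Lemma 2.5** *If (H2) holds, there is a constant $K_\mu$, depending only on $\mu$, such that every forced orbit satisfies*
$$\|u(s)-x\|\le K_\mu(1+s)\sqrt E\qquad(s\ge0).$$

*Proof* For $h>0$ and $r\ge0$ we have $u(r+h)=T_c(h)P_Cu(r)$. Therefore
$$\|u(r+h)-u(s+h)\|\le\|u(r)-u(s)\|\qquad(r,s,h\ge0). \tag{2.7}$$
In particular $d(s)=\|u(s)-x\|$ is subadditive, and it suffices to bound $d(h)$ for $0\le h\le1$. All constants below depend only on $\mu$.

By (H2), we can choose $S$ so large that the entire function
$$\psi(\xi)=\int_{(0,S]}(1-e^{-s\xi})\,d\mu(s)$$
satisfies $\liminf_{|\omega|\to\infty}\operatorname{Re}\psi(i\omega)>0$. Then $\operatorname{Re}\psi(i\omega)>0$ for every $\omega\neq0$, since a zero would recur at all integer multiples of $\omega$.

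For $0\le p\le1$ we have $1-p\cos\vartheta\ge\max\{1-p,(1-\cos\vartheta)/2\}$. Consequently
$$\operatorname{Re}\psi(v+i\omega)\ge\max\{\psi(v),\tfrac12\operatorname{Re}\psi(i\omega)\}\qquad(v\ge0).$$
Thus $|\psi|$ is bounded away from zero on the closed right half-plane outside any neighborhood of $0$. Moreover, $\psi(0)=0$, $\psi'(0)>0$, and $\psi'$ is bounded on $\operatorname{Re}\xi\ge-1$. Hence, for some $\lambda\in(0,1)$, the function $|\psi(\xi)|$ is at least a positive multiple of $\min\{|\xi|,1\}$ on $\operatorname{Re}\xi\ge-\lambda$. On this half-plane the functions $(1-e^{-h\xi})/\psi(\xi)$, $0\le h\le1$, are holomorphic and bounded by one constant $K_1$.

We claim that every scalar function $f\in L^2((0,\infty),e^{-2\lambda r}dr)$ satisfies, in the norm of that space,
$$\|f-f(\cdot+h)\|\le K_1\Big\|\int_{(0,S]}\big(f-f(\cdot+s)\big)\,d\mu(s)\Big\|. \tag{2.8}$$
Take $g\in L^2((0,\infty),e^{2\lambda r}dr)$. By the Paley–Wiener theorem, the Laplace transform identifies this space with the Hardy space $H^2$ of $\operatorname{Re}\xi>-\lambda$. Multiplying the transform of $g$ by $(1-e^{-h\xi})/\psi(\xi)$ gives the transform of a function $g_1$ with $\|g_1\|\le K_1\|g\|$. If both functions are extended by zero to negative arguments, then
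$$g-g(\cdot-h)=\int_{(0,S]}\big(g_1-g_1(\cdot-s)\big)\,d\mu(s).$$
Integration against $f$ gives
$$\int_0^\infty\big(f(r)-f(r+h)\big)g(r)\,dr=\int_0^\infty\int_{(0,S]}\big(f(r)-f(r+s)\big)\,d\mu(s)\,g_1(r)\,dr,$$
and (2.8) follows by duality.

Apply (2.8) to the coordinates of $u$ in an orthonormal basis of the closed span of its range, and sum the squares. Since $\|u(r)-u(r+s)\|\le d(s)$, we obtain
$$\int_0^\infty e^{-2\lambda r}\|u(r+h)-u(r)\|^2\,dr\le\frac{K_1^2E}{2\lambda}.$$

Fix $s_1>0$ with $\mu([s_1,\infty))\ge\frac12$. There is $s_0\ge s_1$ with $d(s_0)^2\le2E$. By (2.7), $\|u(r+h)-u(r)\|$ is nonincreasing in $r$, so
$$\|u(s_0+h)-u(s_0)\|^2\le\frac{e^{2\lambda s_1}K_1^2}{2\lambda s_1}\,E.$$
Finally, (2.7) gives $\|u(h)-u(s_0+h)\|\le d(s_0)$. Hence $d(h)\le2d(s_0)+\|u(s_0+h)-u(s_0)\|$, which is the required bound. □

## 3 Main results

We begin with the classification of the averages.

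**Theorem 3.1** *Let $\mu,\nu$ be probability measures on $(0,\infty)$ satisfying (1.4).*

(i) *Assume (H1). Then $R$ is monotone on $(Z,\langle\cdot,\cdot\rangle_*)$ and vanishes on $\Omega$. Every zero $(x,c)$ of $R$ gives a solution $(\int u\,d\nu,\ c)\in\Omega$. If $\Omega\ne\emptyset$ and*
$$\rho=\tau,\qquad\sigma=\tau/m,\qquad0<\tau<\big(6+(m'/m)^2\big)^{-1/2},$$
*then (1.8) converges weakly to a zero of $R$.*

(ii) *Assume (H1) and (H2). If $\Omega\neq\emptyset$ and $\rho+m\sigma K_\mu^2(1+m')^2<1$, then (1.7) converges weakly to a point of $\Omega$.*

(iii) *Suppose that (H1) fails. For every $\rho,\sigma>0$ there is a problem (1.2), with two strongly monotone linear operators on $\mathbb R^4$, for which both (1.7) and (1.8) have unbounded orbits.*

(iv) *Suppose that (H1) holds and (H2) fails. For every $\rho,\sigma>0$ there is a problem (1.2), with two strongly monotone linear operators on $\mathbb R^2$, for which (1.7) has an unbounded orbit.*

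*Consequently, (1.8) is universal if and only if (H1) holds, and (1.7) is universal if and only if (H1) and (H2) hold.*

*Proof* Steps 1–3 prove convergence, and Steps 4–6 construct the counterexamples.

**Step 1.** *Under (H1), $R$ is monotone and its zeros give solutions.*

Integrate (2.3) with respect to $\mu$. By (2.2) and (H1),
$$\int\|\Delta u\|^2\,d\mu\le\|\Delta x\|^2+2m\Big\langle\Delta c,\int\Delta u\,d\nu\Big\rangle.$$
Put $E_\Delta=\int\|\Delta u-\Delta x\|^2\,d\mu$. Expanding the left side gives, for any two pairs in $H\times H$,
$$E_\Delta+2\langle\Delta a,\Delta x\rangle\le2m\langle\Delta c,\ \Delta x+\Delta b\rangle. \tag{3.1}$$
If both pairs lie in $Z$, then $\langle\Delta c,\Delta x\rangle=0$, and (2.1) yields
$$2\langle Rz-Rz',z-z'\rangle_*\ge E_\Delta\ge0. \tag{3.2}$$
Thus $R$ is monotone. It vanishes on $\Omega$ because the forced orbits there are constant.

If the second pair is $(y,w)\in G(A)$, then (3.1) is (2.6), which can be rewritten as
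$$2\langle mc-a-mw,\ x+b-y\rangle\ge E-2\langle a,b\rangle.$$
By Minty's theorem we can choose $(y,w)\in G(A)$ with $y+mw=x+b+mc-a$. For this choice,
$$E+2\|x+b-y\|^2\le2\langle a,b\rangle. \tag{3.3}$$
Suppose that $R(x,c)=0$. Then $a\in V^\perp$ and $b\in V$, so the right side of (3.3) is zero. Hence $E=0$, $a=0$, $y=x+b$ and $w=c$. This shows that $(x+b,c)\in\Omega$.

**Step 2.** *Convergence of (1.8).*

By (2.4) and $\Pi^\perp\Delta x=0$,
$$\|\Delta a\|\le2\|\Delta x\|+m\|\Delta c\|,\qquad\|\Pi^\perp\Delta b\|\le\|\Delta x\|+m'\|\Delta c\|.$$
For $\rho=\tau$ and $\sigma=\tau/m$ we have $\|\Delta x\|^2+m^2\|\Delta c\|^2=\tau\|z-z'\|_*^2$. The Cauchy–Schwarz inequality now gives
$$\|Rz-Rz'\|_*^2=\tau\big(\|\Pi\Delta a\|^2+\|\Pi^\perp\Delta b\|^2\big)\le\tau^2\big(6+(m'/m)^2\big)\|z-z'\|_*^2.$$
Lemma 2.2 completes the proof of (i).

**Step 3.** *Convergence of (1.7).*

Lemma 2.5 gives $\|b\|\le K\sqrt E$ with $K=K_\mu(1+m')$. Since $\|a\|^2\le E$, it follows from (2.1) that $\|Rz\|_*^2\le(\rho+m\sigma K^2)E$. Inequality (2.6) was proved in Step 1, so Lemma 2.4 gives (ii).

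**Step 4.** *The iterations for two linear operators.*

For a probability measure $\eta$ on $(0,\infty)$ with finite mean, put
$$\Psi_\eta(\xi)=\int\!\!\int_0^se^{-r\xi}\,dr\,d\eta(s)\qquad(\operatorname{Re}\xi\ge0).$$
This function is continuous, holomorphic for $\operatorname{Re}\xi>0$, and positive for real $\xi\ge0$. Moreover,
$$\xi\Psi_\eta(\xi)=1-\int e^{-s\xi}\,d\eta(s).$$
So $\Psi_\eta$ determines $\eta$, and $\xi\Psi_\eta(\xi)\to1$ as $\xi\to+\infty$. By (1.4), $\mu^*$ has finite mean. Write $P=\Psi_\mu$, $Q=\Psi_\nu$ and $Q^*=\Psi_{\mu^*}$. Then $P(0)=m$ and $Q(0)=m'$, and (2.2) gives
$$1=P(\xi)/m+\xi Q^*(\xi). \tag{3.4}$$

Regard $H_0=\mathbb C^d$ as the real Hilbert space $\mathbb R^{2d}$, and let $A_1,A_2$ be monotone complex matrices. We identify $Z$ with the pairs $(x,c)\in\mathbb C^d\times\mathbb C^d$, the two forcings being $c$ and $-c$. Solving the two linear equations shows that $\mathcal L=-R$ is the complex linear map
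$$\mathcal L(x,c)=\Big(\frac\rho2\big[P(A_1)r+P(A_2)r'\big],\ -\frac\sigma2\big[Q(A_1)r-Q(A_2)r'\big]\Big), \tag{3.5}$$
where $r=c-A_1x$ and $r'=-c-A_2x$.

The iteration matrices of (1.7) and (1.8) are $I+\mathcal L$ and $I+\mathcal L+\mathcal L^2$. By dominated convergence, $\mathcal L$ depends continuously on the monotone matrices $A_1,A_2$. The spectral radius is also continuous. It therefore suffices to find a *limit* of matrices (3.5) for which the relevant iteration matrices have spectral radius greater than one. The same property then holds for some $A_1,A_2$, and it persists when a small positive multiple of $I$ is added to each.

**Step 5.** *Necessity of (H1).*

Suppose that $\nu\ne\mu^*$. Put $D=Q^*-Q$, $W=P+Q$ and $\gamma=2\rho m/\sigma$. Then $D\not\equiv0$. On $\operatorname{Re}\xi>0$, consider the meromorphic function
$$h(\xi)=\frac1\xi\Big(D(0)+\big(\gamma\xi-W(0)\big)\frac{D(\xi)}{W(\xi)}\Big).$$

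We first show that $h$ is not constant. If $h\equiv h_0$, then
$$\big(\gamma\xi-W(0)\big)D(\xi)/W(\xi)=h_0\xi-D(0).$$
The left side vanishes at the positive number $W(0)/\gamma$. So the right side equals $(h_0/\gamma)(\gamma\xi-W(0))$, and $D=(h_0/\gamma)W$. As $\xi\to+\infty$, we have $\xi D(\xi)\to0$ and $\xi W(\xi)\to2$. This forces $h_0=0$ and $D\equiv0$, a contradiction.

By the open mapping theorem we can therefore fix $\zeta$ such that
$$\operatorname{Re}\zeta>0,\qquad W(\zeta)\ne0,\qquad\operatorname{Im}h(\zeta)\ne0.$$
For $\varepsilon>0$, $\theta\in\mathbb R$ and $\Lambda>0$, take the monotone matrices
$$A_1=\begin{pmatrix}0&-\varepsilon\\ \varepsilon&\zeta\end{pmatrix},\qquad A_2=\begin{pmatrix}i\theta&0\\0&\Lambda\end{pmatrix}.$$
In the rest of this step, the subscripts $1,2$ on vectors denote coordinates in $\mathbb C^2$. As $\Lambda\to\infty$, the matrix (3.5) tends to $\mathcal L_\theta=\mathcal G_\theta\mathcal S_\theta$, where
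$$\mathcal S_\theta(x,c)=(c-A_1x,\ -c_1-i\theta x_1,\ -x_2)\in\mathbb C^2\times\mathbb C\times\mathbb C,$$
$$\mathcal G_\theta(r,p,q)=\Big(\frac\rho2\big[P(A_1)r+(P(i\theta)p,q)\big],\ -\frac\sigma2\big[Q(A_1)r-(Q(i\theta)p,q)\big]\Big).$$
The kernel of $\mathcal S_0$ is spanned by $v=((1,0),(0,\varepsilon))$. The functional $\ell(r,p,q)=r_1+p+\varepsilon q$ satisfies
$$\ell\big(\mathcal S_\theta(x,c)\big)=-i\theta x_1. \tag{3.6}$$

We claim that, for small $\varepsilon>0$, the map $\mathcal G_0$ is invertible and $\kappa=\ell(\mathcal G_0^{-1}v)$ is not real. The equation $\mathcal G_0(r,p,q)=v$ reads
$$P(A_1)r+(mp,q)=(2/\rho,\ 0),\qquad Q(A_1)r-(m'p,q)=(0,\ -2\varepsilon/\sigma). \tag{3.7}$$
At $\varepsilon=0$ this system is nonsingular, since $mm'W(\zeta)\ne0$, and its solution has $r_1=p=1/(\rho m)$. Hence it is nonsingular for small $\varepsilon$, and $r_1\to1/(\rho m)$ as $\varepsilon\to0$.

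By (3.4),
$$r=P(A_1)r/m+A_1Q(A_1)r+A_1D(A_1)r.$$
Take first coordinates, and use (3.7) and the identity $(A_1y)_1=-\varepsilon y_2$. The result is
$$\kappa=\frac2{\rho m}+\frac{2\varepsilon^2}\sigma-\varepsilon\big(D(A_1)r\big)_2. \tag{3.8}$$

As $\varepsilon\to0$, the eigenvalues of $A_1$ stay in the closed right half-plane and tend to $0$ and $\zeta$. For $f=D$ or $f=W$, interpolation at these eigenvalues gives $f(A_1)=f_0I+f_1A_1$, with $f_0\to f(0)$ and $f_1\to(f(\zeta)-f(0))/\zeta$. In particular,
$$\big(f(A_1)r\big)_2=f_1\varepsilon r_1+(f_0+f_1\zeta)r_2.$$
Adding the second coordinates in (3.7) gives $(W(A_1)r)_2=-2\varepsilon/\sigma$. Therefore
$$\frac{r_2}{\varepsilon r_1}\to-\frac1{W(\zeta)}\Big(\gamma+\frac{W(\zeta)-W(0)}\zeta\Big),$$
and then
$$\frac{(D(A_1)r)_2}{\varepsilon r_1}\to\frac{D(\zeta)-D(0)}\zeta-\frac{D(\zeta)}{W(\zeta)}\Big(\gamma+\frac{W(\zeta)-W(0)}\zeta\Big)=-h(\zeta).$$
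By (3.8), $\varepsilon^{-2}\operatorname{Im}\kappa\to\operatorname{Im}h(\zeta)/(\rho m)\ne0$. This proves the claim. Fix such an $\varepsilon$.

As $\theta\to0$ we have $\mathcal L_\theta\to\mathcal L_0$, and $\ker\mathcal L_0=\mathbb Cv$. So $\mathcal L_\theta$ has an eigenvalue $\delta_\theta\to0$. Every cluster point of the corresponding unit eigenvectors lies in $\mathbb Cv$. After rescaling, we obtain eigenvectors $v_\theta\to v$ whose coordinate $x_1$ equals $1$.

Apply $\ell$ to $\mathcal S_\theta v_\theta=\delta_\theta\mathcal G_\theta^{-1}v_\theta$ and use (3.6). This gives
$$\delta_\theta=-i\theta/\kappa+o(\theta).$$
Since $\kappa$ is not real, we can choose the sign of $\theta$ so that $\operatorname{Re}(-i\theta/\kappa)>0$. For small $\theta$ of this sign, both $|1+\delta_\theta|$ and $|1+\delta_\theta+\delta_\theta^2|$ exceed one. By Step 4, this proves (iii).

**Step 6.** *Necessity of (H2).*

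Assume (H1), and suppose that (H2) fails. Put $\chi(\omega)=\int e^{-i\omega s}\,d\mu(s)$. Along some sequence $\omega_n\to+\infty$ we have $\chi(\omega_n)\to\chi_0$ with $|\chi_0|=1$. Then $e^{-i\omega_ns}\to\chi_0$ in $L^2(\mu)$, so $\chi(j\omega_n)\to\chi_0^j$ for each integer $j\ge1$. The powers of $\chi_0$ come arbitrarily close to $1$. A diagonal choice therefore gives a sequence $\omega\to+\infty$ along which $\chi(\omega)\to1$.

Take $d=1$, $A_1=i\omega$ and $A_2=\Lambda$, and let $\Lambda\to\infty$. The limit of (3.5) is
$$\mathcal L=\frac12\begin{pmatrix}-\rho\big(1+i\omega P(i\omega)\big)&\rho P(i\omega)\\[2pt]-\sigma\big(1-i\omega Q(i\omega)\big)&-\sigma Q(i\omega)\end{pmatrix}.$$
Along our sequence, $P(i\omega)=(1-\chi(\omega))/(i\omega)=o(\omega^{-1})$. By (H1) and (3.4), also $1-i\omega Q(i\omega)=o(\omega^{-1})$. Hence
$$\mathcal L_{11}\to-\frac\rho2,\qquad\mathcal L_{12}\mathcal L_{21}=o(\omega^{-2}),\qquad\mathcal L_{22}=\frac{i\sigma}{2\omega}+o(\omega^{-2}).$$
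One eigenvalue $\delta$ tends to zero. The equation $(\delta-\mathcal L_{11})(\delta-\mathcal L_{22})=\mathcal L_{12}\mathcal L_{21}$ shows that $\delta=i\sigma/(2\omega)+o(\omega^{-2})$. Thus
$$|1+\delta|^2=1+\frac{\sigma^2}{4\omega^2}+o(\omega^{-2})>1$$
for large $\omega$ in the sequence. By Step 4, this proves (iv). □

**Remark 3.1** Fix $t>0$. By the Cesàro means of orders one and two we mean $\frac1t\int_0^tu(s)\,ds$ and $\frac2{t^2}\int_0^t(t-s)u(s)\,ds$. The Abel mean is $\frac1t\int_0^\infty e^{-s/t}u(s)\,ds$. Theorem 3.1 gives the following table.

| $\int u\,d\mu$ | $\int u\,d\nu$ | (1.7) universal | (1.8) universal |
|---|---|---|---|
| end point $u(t)$ | end point $u(t)$ | no | no |
| Cesàro, order one | Cesàro, order one | no | no |
| end point $u(t)$ | Cesàro, order one | no | yes |
| Cesàro, order one | Cesàro, order two | yes | yes |
| Abel | Abel | yes | yes |

**Corollary 3.1** *Suppose that (1.4) holds and $\nu=\mu$. Then each of (1.7) and (1.8) is universal if and only if $\mu$ is an exponential distribution.*

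*Proof* By (3.4), $\mu=\mu^*$ is equivalent to $P(\xi)=m/(1+m\xi)$. This is the transform of the exponential distribution with mean $m$, which satisfies (H2). □

For linear $A$, the Abel mean of the forced orbit equals $J_{A,t}(x+tc)$, so (1.7) with $\rho=1$ and $\sigma=1/t$ is the iteration of Theorem 1.1. The last two rows of the table also satisfy the hypothesis of the next theorem.

**Theorem 3.2** *Assume (1.4) and (H1). Suppose that $\nu$ has a density with respect to $\mu$, and that $K=\|d\nu/d\mu\|_{L^2(\mu)}$ is finite. Take $\rho=1$ and $\sigma=1/(mK^2)$. Then $\Phi=I-R$ is nonexpansive for the norm*
$$\|(x,c)\|_*^2=\|x\|^2+m^2K^2\|c\|^2,$$
*and its fixed point set is $\Omega$. If $\Omega\ne\emptyset$, the sequence*
$$z_{n+1}=\frac1{n+2}z_0+\frac{n+1}{n+2}\Phi z_n \tag{3.9}$$
*converges strongly to the point $z^*\in\Omega$ nearest to $z_0$ in this norm, and*
$$\|x_n-J_{A,m}(x_n+mc_n)\|\le\frac{8K^2\|z_0-z^*\|_*}{n+1}. \tag{3.10}$$

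*Proof* By the Cauchy–Schwarz inequality in $L^2(\mu)$,
$$\begin{aligned}\|Rz-Rz'\|_*^2&=\|\Pi\Delta a\|^2+K^{-2}\|\Pi^\perp\Delta b\|^2\\&\le\int\|\Pi(\Delta u-\Delta x)\|^2d\mu+\int\|\Pi^\perp(\Delta u-\Delta x)\|^2d\mu=E_\Delta.\end{aligned}$$
Together with (3.2), this shows that $\Phi$ is nonexpansive.

Write $E=E_1+E_2$, where $E_1=\int\|\Pi(u-x)\|^2d\mu$. Then $\|\Pi b\|\le K\sqrt{E_1}$ and $\|\Pi^\perp a\|\le\sqrt{E_2}$. By (3.3),
$$E\le2\langle a,b\rangle\le2K\Big(\|\Pi a\|\sqrt{E_1}+K^{-1}\|\Pi^\perp b\|\sqrt{E_2}\Big)\le2K\|Rz\|_*\sqrt E.$$
Hence $\sqrt E\le2K\|Rz\|_*$.

Next use (2.6) with $y=J_{A,m}(x+mc)$ and $w=c+(x-y)/m$. It gives $\|x-y\|^2\le-\langle x-y,a+b\rangle$. Since $K\ge1$, we conclude that
$$\|x-J_{A,m}(x+mc)\|\le\|a+b\|\le2K\sqrt E\le4K^2\|z-\Phi z\|_*.$$
So every fixed point of $\Phi$ lies in $\Omega$. The converse holds because $R$ vanishes on $\Omega$. Lemma 2.3 now gives the remaining assertions. □

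The following corollary combines Cesàro means with forward–backward steps, as in [1], but needs no common solution.

**Corollary 3.2** *Let $A_1,\dots,A_N$ be maximal monotone on $H_0$, suppose that (1.2) has a solution, and fix $t>0$. For $x\in H_0$ and $c_1+\dots+c_N=0$, let $p_i$ and $q_i$ be the Cesàro means of orders one and two, over $[0,t]$, of the forced orbit of $(x,c_i)$ under $A_i$. Put*
$$\Phi(x,c)=\Big(\bar p,\ \big(c_i-\tfrac3{2t}(q_i-\bar q)\big)_{i=1}^N\Big),$$
*where bars denote averages over $i$. Then (3.9) converges strongly to a point $(x^*,c^*)$ with $c_i^*\in A_ix^*$ and $\sum_ic_i^*=0$. Estimate (3.10) holds in $H_0^N$ with $m=t/2$ and $K^2=4/3$.*

*Suppose further that, for some indices $i$, we have $A_i=M_i+B_i$, where $M_i$ is maximal monotone, $B_i:H_0\to H_0$ is $\beta_i$-inverse strongly monotone and $t\le4\beta_i$. The conclusions remain true if, for these indices, one uses instead*
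$$p_i=q_i=J_{M_i,m}\big(x+m(c_i-B_ix)\big).$$

*Proof* For the uniform distribution $\mu$ on $(0,t)$ we have $m=t/2$ and $d\mu^*/d\mu=2(1-s/t)$, so $K^2=4/3$. The first part is Theorem 3.2.

That theorem used only two properties of the orbits: inequality (3.1), and the fact that $u\equiv x$ when $c\in Ax$. Both can be checked in each component. For a forward–backward component, omit the index and set $u(s)=p$ for $s>0$. Then $a=b=p-x$, and $p=x$ if $c\in Ax$. Monotonicity of $M$ gives
$$\langle\Delta a,\Delta p\rangle\le m\langle\Delta c,\Delta p\rangle-m\langle\Delta(Bx),\Delta p\rangle.$$
Also,
$$\langle\Delta(Bx),\Delta p\rangle\ge\beta\|\Delta(Bx)\|^2+\langle\Delta(Bx),\Delta a\rangle\ge-\frac{\|\Delta a\|^2}{4\beta}.$$
Since $\Delta p=\Delta x+\Delta a$ and $m\le2\beta$, these inequalities imply (3.1). □

**Remark 3.2** Let $\theta$ be a bifunction and $\varphi$ a convex function on a closed convex set $C_0$. Under the assumptions of [1, Lemma 2.1], the mixed equilibrium resolvent $T_m^{(\theta,\varphi)}$ is firmly nonexpansive and everywhere defined. By Minty's theorem it equals $J_{M,m}$ for a maximal monotone operator $M$. Explicitly, $w\in Mx$ means that $x\in C_0$ and
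$$\theta(x,y)+\varphi(y)-\varphi(x)\ge\langle w,y-x\rangle\qquad\text{for all }y\in C_0.$$
Hence generalized mixed equilibrium terms, with inverse strongly monotone part defined on $H_0$, may occur in Corollary 3.2.

The counterexamples in Theorem 3.1 use rotations. For subdifferentials, the decrease of energy along orbits allows (H1) to be replaced by an inequality.

**Theorem 3.3** *Let $A=\partial\varphi$, where $\varphi$ is proper, convex and lower semicontinuous, and suppose that $\Omega\ne\emptyset$.*

(i) *Assume (1.4). Suppose that $\nu=\mu$ and that $\mu^*((s,\infty))\le\mu((s,\infty))$ for all $s>0$. This holds for the end point and for the Cesàro mean of order one, over any window. Then (1.7), with $\rho=\tau\in(0,1)$ and $\sigma=\tau/m$, converges weakly to a point of $\Omega$.*

(ii) *Suppose that $\varphi$ is $\alpha$-strongly convex and has an $L$-Lipschitz gradient on $H$, so that $\Omega=\{(x^*,c^*)\}$. Fix $m>0$ and $(x_0,c_0)\in Z$. Let $y_n$ be either the end point $u_n(m)$ of the forced orbit, or the result of $k$ steps*
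$$y\mapsto y-\eta(\nabla\varphi(y)-c_n),\qquad\eta=m/k\le1/L,$$
*started at $x_n$. Put $x_{n+1}=\Pi y_n$ and $c_{n+1}=c_n-m^{-1}\Pi^\perp y_n$. Then the quantity*
$$e_n=\Big(1+\frac{m\alpha}2\Big)\|x_n-x^*\|^2+m^2\|c_n-c^*\|^2$$
*satisfies*
$$e_{n+1}\le\Big(1+\min\Big\{\frac{m\alpha}2,\frac1{2mL}\Big\}\Big)^{-1}e_n. \tag{3.11}$$

*Proof* Fix $(x,c)\in Z$ and put $F=\varphi-\langle c,\cdot\rangle$.

(i) Let $(y,w)\in G(A)$. The function $f(s)=F(u(s))-F(y)$ is nonincreasing, and it is bounded below by $\langle w-c,u(s)-y\rangle$, which grows at most linearly. The hypothesis on the tails therefore gives
$$\int f\,d\mu^*\ge\int f\,d\mu\ge\langle w-c,\ x+b-y\rangle.$$
Integrate (2.5) with respect to $\mu$. Formula (2.2) applies because of the lower bound on $f$, and we obtain
$$\int\|u-y\|^2d\mu\le\|x-y\|^2+2m\langle c-w,\ x+b-y\rangle.$$
This is (2.6). Since $a=b$, we have $\|b\|^2\le E$ and $\|Rz\|_*^2=\tau\|a\|^2\le\tau E$. Lemma 2.4 applies.

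(ii) Let $y$ be the point computed from $(x,c)$. We first prove that
$$\|y-x^*\|^2+2m\big(F(y)-F(x^*)\big)+m^2\|\nabla F(y)\|^2\le\|x-x^*\|^2. \tag{3.12}$$
For gradient flows this is a classical regularization estimate [21].

Denote the gradient iterates by $v_0=x,\dots,v_k=y$, and put $g_j=\nabla F(v_j)$. The function $F$ is convex and its gradient is $(1/\eta)$-Lipschitz. Hence
$$F(v_j)-F(v_{j+1})\ge\langle g_{j+1},\eta g_j\rangle+\frac\eta2\|g_j-g_{j+1}\|^2=\frac\eta2\big(\|g_j\|^2+\|g_{j+1}\|^2\big). \tag{3.13}$$
Since $I-\eta\nabla F$ is nonexpansive, $\|g_j\|$ is nonincreasing. Thus $F(v_j)-F(y)\ge(k-j)\eta\|g_k\|^2$. By convexity and (3.13),
$$\begin{aligned}\|v_{j+1}-x^*\|^2&\le\|v_j-x^*\|^2-2\eta\big(F(v_j)-F(x^*)\big)+\eta^2\|g_j\|^2\\&\le\|v_j-x^*\|^2-2\eta\big(F(v_{j+1})-F(x^*)\big)-\eta^2\|g_{j+1}\|^2\\&\le\|v_j-x^*\|^2-2\eta\big(F(y)-F(x^*)\big)-(2k-2j-1)\eta^2\|g_k\|^2.\end{aligned}$$
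Summing over $0\le j<k$ proves (3.12). The case $y=u(m)$ follows on letting $k\to\infty$, by convergence of Euler's method.

We have $c^*=\nabla\varphi(x^*)$. Put $\mathcal D=\varphi(y)-\varphi(x^*)-\langle c^*,y-x^*\rangle$, so that
$$F(y)-F(x^*)=\mathcal D-\langle c-c^*,y-x^*\rangle.$$
By orthogonality, the next iterate $(x^+,c^+)$ satisfies
$$\|x^+-x^*\|^2+m^2\|c^+-c^*\|^2=\|y-x^*-m(c-c^*)\|^2.$$
By (3.12), the right side is at most
$$\|x-x^*\|^2+m^2\|c-c^*\|^2-2m\mathcal D-m^2\|\nabla\varphi(y)-c\|^2.$$

Strong convexity and smoothness each give a lower bound for $\mathcal D$. Adding the two bounds yields
$$2\mathcal D\ge\frac\alpha2\|y-x^*\|^2+\frac1{2L}\|\nabla\varphi(y)-c^*\|^2.$$
Moreover $\|y-x^*\|\ge\|x^+-x^*\|$, and every $g\in H$ satisfies
$$\frac m{2L}\|g-c^*\|^2+m^2\|g-c\|^2\ge\frac{m^2}{1+2mL}\|c-c^*\|^2.$$
Combining these estimates, we obtain
$$\Big(1+\frac{m\alpha}2\Big)\|x^+-x^*\|^2+m^2\|c^+-c^*\|^2\le\|x-x^*\|^2+\frac{2mL}{1+2mL}\,m^2\|c-c^*\|^2.$$
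This implies (3.11). □

**Corollary 3.3** *Let $f_1,\dots,f_N$ be $\alpha$-strongly convex functions on $H_0$ with $L$-Lipschitz gradients. Put $k=\lceil\sqrt{L/\alpha}\,\rceil$, and start from $x$ and $c_1,\dots,c_N$ with $\sum_ic_i=0$. In each round, compute $y_i$ from $x$ by $k$ steps $y\mapsto y-L^{-1}(\nabla f_i(y)-c_i)$, and set*
$$x^+=\bar y,\qquad c_i^+=c_i-\frac Lk(y_i-\bar y).$$
*Then the iterates converge to the minimizer of $\sum_if_i$, and the quantity $e_n$, computed in $H_0^N$, satisfies*
$$e_n\le\Big(1+\tfrac14\sqrt{\alpha/L}\Big)^{-n}e_0.$$

*Proof* Apply Theorem 3.3(ii) with $\varphi(x_1,\dots,x_N)=\sum_if_i(x_i)$, with $V$ the diagonal and with $m=k/L$. Then use $\sqrt{L/\alpha}\le k\le2\sqrt{L/\alpha}$. □

**Remark 3.3** The results relate to earlier work as follows.

1. Compared with [1, 3, 4], Corollary 3.2 needs no common solution, uses a fixed window instead of windows tending to infinity, and gives a rate. It does require the forced evolutions, and not only the unforced semigroup. Its target is the solution set of (1.2), which contains all common solutions and may be larger.

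2. For $\mu$ a point mass, inequality (3.1) expresses a principle known in sampled-data control: passivity survives when a constant input is paired with the time-averaged output [22]. The exponential case is the continuous counterpart of the geometric stopping rule in [11, 12]. Corollary 3.1 shows that no other single average makes (1.7) or (1.8) universal.

3. The order $1/n$ in (3.10) is the order known to be optimal for methods based on evaluations of a nonexpansive mapping or a fixed resolvent [23]. We do not claim a lower bound for all algorithms that use forced orbits. Likewise, parts (iii) and (iv) of Theorem 3.1 concern the iterations (1.7) and (1.8) with constant step sizes.

4. The method in Corollary 3.3 is SCAFFOLD [10] with exact gradients, full participation, global step size one and the second of its two control variate updates. The analysis in [10] uses local steps of size $O(1/(kL))$ and gives a number of rounds of order $L/\alpha$, up to logarithms. The order $\sqrt{L/\alpha}$ was obtained in [11] with a random number of local steps, and in [24] for a different method that approximately solves proximal subproblems. Corollary 3.3 shows that neither modification is needed.
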